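\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ot}{\otimes}
\newcommand{\kb}[2]{\vert #1\rangle\langle #2\vert}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bQ}{\textbf{\textit{Q}}}

\begin{document}
\title{Generic Qudit Channels With a Small Environment Have Single-Letter Quantum Capacity at Low Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum capacity of a channel under an input cost constraint is in general a limit over arbitrarily many channel uses. We show that one use suffices when the budget is small, for channels that need not be degradable or nearly noiseless. Fix finite input, output, and environment dimensions with $2\le d_A\le d_B$ and $d_E<d_B\le d_Ad_E$. For almost every channel with these dimensions and almost every cost observable with a unique zero-cost state, the quantum capacity equals the single-letter coherent information at every sufficiently small budget. For a qubit input, it suffices that the zero-cost state leave the environment, but not the receiver, in a state of full rank. These channels have infinite quantum capacity per unit cost, and the result determines their blocklength-constrained capacity per unit cost exactly once the constraint is large enough. It also yields an open set of channels, at fixed Kraus rank, whose coherent information is additive at low cost and superadditive at high cost. For the qubit-input channels above, the private and quantum capacities agree at low cost if and only if the complementary channel has no quantum capacity. Finally, we show that ``almost every'' cannot be replaced by ``every.''
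\end{abstract}

\begin{IEEEkeywords}
capacity per unit cost, quantum capacity, additivity, energy constraint, non-degradable channels
\end{IEEEkeywords}

\section{Introduction}

A transmitter with little energy and plenty of time should stay idle in most of its channel uses. Its performance is then measured by the information sent per unit of energy, or more generally per unit cost~\cite{verdu}. For a quantum channel $\N$, the cost is described by an observable $G\ge0$, and idling corresponds to a state $\psi^0$ of zero cost, such as the vacuum.

Ding, Pavlichin, and Wilde~\cite{dpw} developed this theory for quantum channels and computed the quantum capacity per unit cost of every degradable channel. They found that it can be infinite. As a remedy they proposed to bound the number of channel uses per unit cost by a large number $\alpha$. The resulting capacity is $\alpha Q(\N,1/\alpha)$, where $Q(\N,\beta)$ is the quantum capacity at average cost $\beta$. The quantity of interest is therefore $Q(\N,\beta)$ at small positive $\beta$. They left non-degradable channels open, and they asked whether additivity can depend on the cost constraint in a nontrivial way.

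The difficulty with non-degradable channels is regularization. One always has
\begin{equation}\label{eq:Q1}
Q(\N,\beta)\ge Q^{(1)}(\N,\beta)\equiv\max_{\rho:\ \tr[G\rho]\le\beta}\big[S(\N(\rho))-S(\N^c(\rho))\big],
\end{equation}
where $\N^c$ is the channel to the environment. However, inputs that are correlated across channel uses can do better~\cite{dss}, and no fixed number of uses suffices for all channels~\cite{cubitt}.

In this paper we prove that \eqref{eq:Q1} is an equality on a whole interval $0<\beta\le\beta_0$ whenever the pair $(\N,G)$ satisfies certain explicit rank conditions (Theorem~\ref{thm:main}). We call such pairs \emph{regular}. Almost every pair with a unique zero-cost state is regular if the dimensions satisfy $2\le d_A\le d_B$ and $d_E<d_B\le d_Ad_E$ (Theorem~\ref{thm:generic}). In particular, the result covers almost every channel on a $d$-level system with a given number $d_E<d$ of Kraus operators. Here ``almost every'' refers to the family with these three dimensions fixed. The threshold $\beta_0$ depends on the pair, and we do not estimate it. There is no assumption on the strength of the noise: one of our examples can be arbitrarily close to a constant channel.

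Several consequences follow in Section~\ref{sec:appl}. We obtain the blocklength-constrained capacity per unit cost of regular pairs for all large $\alpha$. For regular pairs with a qubit input, we determine when private communication outperforms quantum communication at low cost. We also answer the additivity question of~\cite{dpw} for the coherent information: there is an open set of pairs for which it is positive and additive at low cost and strictly superadditive at high cost. Lastly, we give exceptional pairs that have infinite capacity per unit cost and are superadditive at every small cost.

The intuition is as follows. When the sender idles, the environment of a regular channel is in a state of full rank, so every signal reaches it against a noisy background. The receiver, in contrast, has a dark subspace, in which weak signals stand out more and more as $\beta\to0$. This suggests that at low cost the receiver learns more than the environment about any system $R$ correlated with the input, which would imply additivity. The suggestion fails to be a proof because $R$ is quantum and of unbounded dimension. With a suitable $R$, the environment gains a logarithmic factor as large as the receiver's. This is the effect that makes entanglement-assisted capacities per unit cost diverge~\cite{dpw}, and it rules out estimates that lose a constant factor. We isolate the logarithmic part of the relative entropy with its exact coefficient (Lemma~\ref{lem:log}) and show that the receiver's coefficient is strictly larger. The dark subspace then pays for everything else (Lemma~\ref{lem:dark}).

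\textit{Related Work}: The coherent information is additive for degradable channels~\cite{ds}, also under a cost constraint~\cite{wq}. Weaker sufficient conditions that compare the information held by the receiver and the environment appear in~\cite{watanabe,cls,sw,bgsw}. The telescoping step in Section~\ref{sec:proof} is the one used in that line of work. Recently, the quantum capacity was shown to be single-letter for all finite-dimensional channels with sufficiently low noise~\cite{lownoise}, and for bosonic Gaussian channels with low noise, including under energy constraints~\cite{gauss}. For thermal loss, the capacity per photon at low energy and small thermal noise is known up to a bounded additive term~\cite{thermal}. In those works the small parameter is the noise, while here the channel is fixed and only the budget is small.

The entropy gain from a dark subspace is the log-singularity studied by Siddhu~\cite{siddhu}, following an example of Leung and Watrous~\cite{lw}. Singh and Datta~\cite{sd} used it to show that the coherent information is generically positive when $d_E<d_B$. These works give lower bounds, and~\cite{siddhu} also uses the singularity to produce non-additivity. Our contribution is a matching converse for any number of channel uses. Lemma~\ref{lem:log} refines a comparison of Gao and Rouz\'e~\cite{gr}, which relates the relative entropy to its Hessian up to constant factors.

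\section{Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional and all logarithms are natural. We write $S$ for the von Neumann entropy, $D$ for the relative entropy, and $\norm{\cdot}_p$ for the Schatten norms. An isometry $V:A\to B\ot E$ defines a channel $\N$ to $B$ and its complement $\N^c$ to $E$. Their adjoints are $\N^\dagger$ and $\N^{c\dagger}$. We take $B$ to be the span of all outputs, so that $\N(I)>0$. For a vector $a\in A$, let $K(a)$ be the $d_B\times d_E$ matrix of coefficients of $Va$. Then $\norm{K(a)}_2=\norm{a}$ and
\begin{equation}\label{eq:K}
\N(\kb{a}{z})=K(a)K(z)^\dagger,\qquad \N^c(\kb{a}{z})=\big(K(z)^\dagger K(a)\big)^T .
\end{equation}

The coherent information is $I_c(\rho,\N)\equiv S(\N(\rho))-S(\N^c(\rho))$. For a cost observable $G\ge0$, let $G_n$ be the sum of its copies on $n$ inputs. We define the cost-constrained quantum capacity $Q(\N,\beta)$ as in~\cite{dpw,wq}, and we recall its regularized formula.

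\begin{thm}[\cite{wq}]\label{thm:wq}
For $\beta>0$ and a cost observable with a zero-cost state,
\begin{equation}
Q(\N,\beta)=\lim_{n\to\infty}\frac1n\max_{\rho:\ \tr[G_n\rho]\le n\beta}I_c(\rho,\N^{\ot n}).
\end{equation}
\end{thm}

We write $Q(\N)$ for the capacity without a constraint. Three further standard facts will be used. First, every bipartite state satisfies
\begin{equation}\label{eq:order}
\rho_{RB}\le d_B\,\rho_R\ot I_B .
\end{equation}
Second, the Gibbs variational principle and the Golden--Thompson inequality give, for states $\rho,\tau$ and Hermitian $T$,
\begin{equation}\label{eq:var}
D(\rho\Vert\tau)\ge\tr[\rho T]-\ln\tr[\tau e^T].
\end{equation}
Third, let $\zeta>0$ have eigenvalues $\zeta_k$, and let $Y$ be Hermitian with entries $Y_{kl}$ in an eigenbasis of $\zeta$. Set
\begin{equation}\label{eq:bkm}
b_\zeta(Y)\equiv\int_0^\infty\tr\big[Y(\zeta+s)^{-1}Y(\zeta+s)^{-1}\big]\,ds=\sum_{k,l}\frac{|Y_{kl}|^2}{L(\zeta_k,\zeta_l)},
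\end{equation}
where $L(x,y)=(x-y)/(\ln x-\ln y)$ is the logarithmic mean. This quantity is decreasing in $\zeta$ for the operator order, and $b_{c\zeta}=b_\zeta/c$. If $\rho$ and $\tau>0$ are states and $Y=\rho-\tau$, then $f(t)\equiv D(\tau+tY\Vert\tau)$ satisfies
\begin{equation}\label{eq:hess}
f(0)=f'(0)=0,\qquad f''(t)=b_{\tau+tY}(Y)\quad(0\le t<1).
\end{equation}

\section{Quantum Communication at Low Cost}\label{sec:main}

From now on, the kernel $A_0$ of $G$ is spanned by one unit vector $a_0$, and $\psi^0=\kb{a_0}{a_0}$.

At low cost the sender first uses the excitation that reaches the receiver's dark subspace most cheaply. If part of the output is still dark, a second excitation becomes worthwhile at a much lower intensity, and so on. The following construction records this hierarchy.

Set $G_0=G$. Given $G_j\ge0$, let $A_j=\ker G_j$. Let $B_j$ be the span of the ranges of $K(a)$ for $a\in A_j$, and let $\Pi_j$ be the projector onto $B_j$. If $B_j=B$, stop and set $m=j$. Otherwise set
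\begin{equation}\label{eq:ladder}
F_j\equiv\N^\dagger(I-\Pi_j),\qquad \alpha_j\equiv\max\{\alpha:G_j\ge\alpha F_j\},\qquad G_{j+1}\equiv G_j-\alpha_jF_j .
\end{equation}
The operator $F_j$ vanishes on $A_j$, and it is nonzero because $\N(I)>0$. Hence $0<\alpha_j<\infty$ and $A_{j+1}\supsetneq A_j$, so the construction stops. We call the result the \emph{ladder} of $(\N,G)$.

\begin{dfn}\label{dfn:regular}
The pair $(\N,G)$ is \emph{regular} if $m\ge1$ and the following hold.
\begin{itemize}
\item[(R1)] $\dim A_j=j+1$ for $j\le m$, and $\dim B_j=(j+1)d_E$ for $j<m$.
\item[(R2)] $\ker F_0=A_0$.
\item[(R3)] For $a\in A_m\setminus A_{m-1}$ and $z\in A$, the equation $(I-\Pi_{m-1})K(a)K(z)^\dagger=0$ implies $z=0$.
\end{itemize}
\end{dfn}

For a regular pair, $K(a_0)$ has rank $d_E<d_B$. Thus $\N^c(\psi^0)$ is invertible and $\N(\psi^0)$ is not. We can now state the main result.

\begin{thm}\label{thm:main}
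Let $(\N,G)$ be regular. There is $\beta_0>0$ such that for all $0<\beta\le\beta_0$ and all $n$,
\begin{equation}\label{eq:main}
Q(\N,\beta)=\frac1n\max_{\rho:\ \tr[G_n\rho]\le n\beta}I_c(\rho,\N^{\ot n})=Q^{(1)}(\N,\beta)>0 .
\end{equation}
For these $\beta$, the maximizer in \eqref{eq:Q1} is unique and has cost $\beta$, and every degradable channel $\M$ whose inputs are free of cost satisfies $Q(\N\ot\M,\beta)=Q(\N,\beta)+Q(\M)$. Moreover, $Q(\N,\beta)/\beta\to\infty$ as $\beta\to0$.
\end{thm}

The next theorem shows how widely this applies. We use the Haar measure on isometries $V$ and the Lebesgue measure on observables $G\ge0$ with kernel $A_0$.

\begin{thm}\label{thm:generic}
\leavevmode
\begin{itemize}
\item[(a)] If $d_A=2$, $\N^c(\psi^0)$ is invertible, and $\N(\psi^0)$ is not, then $(\N,G)$ is regular.
\item[(b)] If $2\le d_A\le d_B$ and $d_E<d_B\le d_Ad_E$, then the regular pairs $(V,G)$ contain an open set of full measure.
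\end{itemize}
\end{thm}

The condition $d_B\le d_Ad_E$ is no restriction, since it is necessary for $\N(I)>0$. We prove Theorem~\ref{thm:main} in Sections~\ref{sec:lemmas} and~\ref{sec:proof}, and Theorem~\ref{thm:generic} in Section~\ref{sec:generic}.

\section{Relative Entropy With a Reference System}\label{sec:lemmas}

This section contains two estimates whose constants do not depend on the reference system $R$. Given a state $\rho_{RB}$, we restrict $R$ to the support of $\rho_R$ and write $\rho_R=\sum_ir_i\kb{i}{i}$. For an operator $Y=\sum_{i,j}\kb{i}{j}\ot Y_{ij}$ and an invertible state $\omega$ on $B$, define
\begin{equation}
h(Y)\equiv\sum_{i,j}\frac{\norm{Y_{ij}}_2^2}{r_i+r_j},\qquad
J_\omega(Y)\equiv\sum_{i,j:\ r_i>r_j}\frac{\ln(r_i/r_j)}{r_i}\,\norm{\omega^{-1/2}Y_{ij}}_2^2 .
\end{equation}
The ratio $J_\omega/h$ is unbounded when the spectrum of $\rho_R$ is widely spread. The first lemma says that $J_\omega$ accounts for all of the relative entropy that is not controlled by $h$.

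\begin{lem}\label{lem:log}
For all $\varepsilon,\kappa>0$ there is a constant $C$ with the following property. For every state $\omega\ge\kappa I$ on $B$ and every state $\rho_{RB}$, the operator $Y=\rho_{RB}-\rho_R\ot\omega$ satisfies
\begin{equation}
\big|D(\rho_{RB}\Vert\rho_R\ot\omega)-J_\omega(Y)\big|\le\varepsilon J_\omega(Y)+C\,h(Y).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau=\rho_R\ot\omega$, with eigenvalues $t_k$. Let $b=b_\tau(Y)$, and let $f$ be as in \eqref{eq:hess}. Fix $\eta\in(0,1)$. Constants denoted by $C$ depend only on $\kappa$ and $\eta$.

We first compare $f(1)$ with $b/2$. Since $\tau+tY\ge(1-t)\tau$, we have $0\le f''(t)\le b/(1-t)$. Integrating twice gives
\begin{equation}\label{eq:mix}
0\le f(1)-f(1-\eta)\le b\,\eta\ln(e/\eta).
\end{equation}
Put $\rho'=\tau+(1-\eta)Y$ and
\begin{equation}
Z_s\equiv(1-\eta)(\tau+s)^{-1/2}Y(\tau+s)^{-1/2}.
\end{equation}
The function $s\mapsto\tr[(\rho'+s)(\ln(\rho'+s)-\ln(\tau+s))]$ tends to zero at infinity. Its derivative is $\ln\det(I+Z_s)-\tr Z_s$. Hence
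\begin{equation}\label{eq:logdet}
f(1-\eta)=\int_0^\infty\tr[Z_s-\ln(I+Z_s)]\,ds .
\end{equation}
By \eqref{eq:order} and $d_B\le1/\kappa$, we have $-\tau\le Y\le\kappa^{-2}\tau$. Also $Z_s=W_sZ_0W_s$ for the contraction $W_s=\tau^{1/2}(\tau+s)^{-1/2}$. Therefore $Z_s$ has spectrum in $[-1+\eta,\kappa^{-2}]$, and
\begin{equation}\label{eq:Zsq}
Z_s^2\le\kappa^{-4}W_s^2\le\kappa^{-4}\tau/s .
\end{equation}
On that interval, $|z-\ln(1+z)-z^2/2|\le\eta z^2+Cz^4$. Since $\int_0^\infty\tr Z_s^2\,ds=(1-\eta)^2b$, we obtain
\begin{equation}\label{eq:quartic}
\Big|f(1-\eta)-\tfrac12(1-\eta)^2b\Big|\le\eta b+C\int_0^\infty\norm{Z_s}_4^4\,ds .
\end{equation}

To bound the last integral, let $\Xi$ project onto the eigenvectors of $\tau$ with $t_k>s$, and let $\Xi^\perp=I-\Xi$. Then $\norm{Z_s}_4\le\norm{\Xi Z_s\Xi}_4+2\norm{\Xi^\perp Z_s}_4$. The first term satisfies
\begin{equation}
\norm{\Xi Z_s\Xi}_4^4\le\kappa^{-4}\norm{\Xi Z_s\Xi}_2^2\le\kappa^{-4}\sum_{k,l:\ t_k,t_l>s}\frac{|Y_{kl}|^2}{t_kt_l}.
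\end{equation}
For the second, we apply \eqref{eq:Zsq} to one of two factors:
\begin{equation}
\norm{\Xi^\perp Z_s}_4^4=\tr\big[(\Xi^\perp Z_s^2\Xi^\perp)^2\big]
\le\kappa^{-4}\sum_{k:\ t_k\le s}\frac{t_k}{s}(Z_s^2)_{kk}
\le\kappa^{-4}\sum_{k,l:\ t_k\le s}\frac{t_k}{s^2}\,\frac{|Y_{kl}|^2}{t_k+t_l}.
\end{equation}
Integrating over $s$ gives
\begin{equation}
\int_0^\infty\norm{Z_s}_4^4\,ds\le C\sum_{k,l}\frac{|Y_{kl}|^2}{t_k+t_l}\le\frac{C}{\kappa}\,h(Y).
\end{equation}
Together with \eqref{eq:mix} and \eqref{eq:quartic}, this shows that
\begin{equation}\label{eq:Db}
|f(1)-b/2|\le\big(2\eta+\eta\ln(e/\eta)\big)b+C\,h(Y).
\end{equation}

It remains to compare $b/2$ with $J_\omega(Y)$. Let $\omega_u$ be the eigenvalues of $\omega$. For $r_i\ge r_j$, put $y=r_j\omega_v/(r_i\omega_u)$, so that $y\le1/\kappa$. Then
\begin{equation}
\frac1{L(r_i\omega_u,r_j\omega_v)}=\frac1{r_i\omega_u}\left(\ln\frac{r_i}{r_j}+\ln\frac{\omega_u}{\omega_v}+\frac{y\ln y}{y-1}\right).
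\end{equation}
The last two terms in parentheses are bounded in terms of $\kappa$. The blocks $(i,j)$ and $(j,i)$ contribute equally to \eqref{eq:bkm}, so $|b/2-J_\omega(Y)|\le C\,h(Y)$. The lemma follows from \eqref{eq:Db} for small enough $\eta$.
\end{proof}

The second lemma concerns a subspace on which $\omega$ has little weight. Both the populations of this subspace and its coherences with the rest of $B$ are expensive in relative entropy.

\begin{lem}\label{lem:dark}
For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $d_B$, with the following property. Let $\Theta$ be a projector and $\omega$ an invertible state on $B$ with $\tr[\Theta\omega]\le\eta$. Then for every state $\rho_{RB}$, the operator $Y=\rho_{RB}-\rho_R\ot\omega$ satisfies
\begin{equation}
h(\Theta Y)\le\varepsilon\,D(\rho_{RB}\Vert\rho_R\ot\omega).
\end{equation}
\end{lem}

\begin{proof}
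Write $d=d_B$, $\rho=\rho_{RB}$, $\tau=\rho_R\ot\omega$, $r=\rho_R\ot I$, and $D=D(\rho\Vert\tau)$. We may assume $D>0$. Let
\begin{equation}
T=\int_0^\infty e^{-sr}Ye^{-sr}\,ds,
\end{equation}
so that $rT+Tr=Y$ and $T_{ij}=Y_{ij}/(r_i+r_j)$. Since $-r\le Y\le dr$, we have $\norm{T}_\infty\le d$. Put $U=\Theta T\Theta$ and $W=\Theta T\Theta^\perp$, where $\Theta^\perp=I-\Theta$. Then $h(\Theta Y)=u+v$, where
\begin{equation}
u\equiv\tr[YU]=2\tr[rU^2],\qquad v\equiv\tr[YW^\dagger]=\tr[rWW^\dagger]+\tr[rW^\dagger W].
\end{equation}

We first bound $u$. Apply \eqref{eq:var} to $MU$ with $M>0$. Using $\ln x\le x-1$ and $\tr[\tau U^2]\le\eta\tr[rU^2]$, we find
\begin{equation}
D\ge Mu-M^2e^{Md}\tr[\tau U^2]\ge\big(M-M^2e^{Md}\eta\big)u .
\end{equation}
As $M$ is arbitrary, $u/D\to0$ uniformly as $\eta\to0$.

We next bound $v$. For $0\le t\le1$,
\begin{equation}
\tau+tY\le\rho+\tau\le\zeta\equiv2\Theta(\rho+\tau)\Theta+4d\,r\Theta^\perp .
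\end{equation}
Hence $D\ge b_\zeta(Y)/2$ by \eqref{eq:hess}. Choose an eigenbasis of $\zeta$ in which $k$ labels vectors in the range of $\Theta$ and $l$ labels vectors in the range of $\Theta^\perp$. Then $D\ge\sum_{k,l}|Y_{kl}|^2/L(\zeta_k,\zeta_l)$. For every $\gamma>0$ there is $C_\gamma$ such that $L(x,y)\le C_\gamma x+\gamma y$, because $L(x,1)\to0$ as $x\to0$ and $L(x,y)\le(x+y)/2$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:v2}
v^2\le D\sum_{k,l}|W_{kl}|^2L(\zeta_k,\zeta_l)\le D\Big(2C_\gamma\tr[(\rho+\tau)WW^\dagger]+4d\gamma v\Big).
\end{equation}
Since $\rho+\tau=2\tau+Y$ and $\Theta Y\Theta=rU+Ur$,
\begin{equation}
\tr[(\rho+\tau)WW^\dagger]\le2\eta v+2\sqrt{\tr[rU^2]\tr[r(WW^\dagger)^2]}\le2\eta v+2d\sqrt{uv}.
\end{equation}
Suppose that $v\ge\varepsilon D/2$. Dividing \eqref{eq:v2} by $vD$ gives
\begin{equation}
\frac\varepsilon2\le4d\gamma+4C_\gamma\eta+4dC_\gamma\sqrt{\frac{2u}{\varepsilon D}} .
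\end{equation}
This is false for $\gamma=\varepsilon/(16d)$ and sufficiently small $\eta$. Thus both $u$ and $v$ are at most $\varepsilon D/2$ when $\eta$ is small.
\end{proof}

\section{Proof of the Capacity Formula}\label{sec:proof}

Throughout this section $(\N,G)$ is regular. Constants depend only on this pair, and we write $\Theta=I-\Pi_0$ for the projector onto the dark subspace.

\subsection{The Optimal Input}

For each $\lambda>0$, choose a state $\sigma=\sigma_\lambda$ that attains
\begin{equation}\label{eq:lagr}
q_\lambda\equiv\max_\rho\big[I_c(\rho,\N)-\lambda\tr[G\rho]\big],
\end{equation}
and put $\sigma_B=\N(\sigma)$ and $\sigma_E=\N^c(\sigma)$. The choice $\rho=\psi^0$ shows that $q_\lambda\ge0$. Also $q_\lambda+\lambda\tr[G\sigma]\le\ln d_B$. Hence $\sigma\to\psi^0$ as $\lambda\to\infty$. In particular, the eigenvalues of $\sigma_E$ are bounded away from zero for large $\lambda$.

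For such $\lambda$, the state $\sigma_B$ is invertible, by the log-singularity argument of~\cite{siddhu}. Indeed, put $\pi=\N(I/d_A)>0$ and $\xi_t=(1-t)\sigma_B+t\pi$. Then
\begin{equation}
S(\xi_t)\ge(1-t)S(\sigma_B)+tS(\pi)+tD(\pi\Vert\xi_t).
\end{equation}
If $\sigma_B$ were singular, $D(\pi\Vert\xi_t)$ would diverge as $t\to0$. Mixing $I/d_A$ into $\sigma$ with weight $t$ changes the other terms of \eqref{eq:lagr} by $O(t)$, so $\sigma$ would not be optimal.

The objective in \eqref{eq:lagr} is therefore differentiable at $\sigma$. The first-order condition for a maximum reads
\begin{equation}\label{eq:kkt}
\Gamma_\lambda\equiv\lambda G+\N^\dagger(\ln\sigma_B)-\N^{c\dagger}(\ln\sigma_E)+q_\lambda I\ge0,\qquad\Gamma_\lambda\sigma=0 .
\end{equation}
We show that inputs outside the top of the ladder incur a penalty of order $\lambda$.

\begin{lem}\label{lem:ladder}
As $\lambda\to\infty$, we have $\Gamma_\lambda/\lambda\to G_m$.
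\end{lem}

\begin{proof}
Let $H_\lambda=-\lambda^{-1}\ln\sigma_B\ge0$. By \eqref{eq:kkt}, $\Gamma_\lambda/\lambda=G-\N^\dagger(H_\lambda)+O(1/\lambda)$ is positive semidefinite. Taking the trace and using $\N(I)>0$ shows that $H_\lambda$ is bounded. Consider any sequence $\lambda\to\infty$ along which $H_\lambda$ converges to some $H$. It suffices to show that $G'\equiv G-\N^\dagger(H)\ge0$ equals $G_m$.

For $t\ge0$, let $B(t)$ be the spectral subspace of $H$ for $[0,t]$, and set
\begin{equation}
G(t)\equiv G-\N^\dagger(\min\{H,t\})=G'+\N^\dagger\big((H-t)_+\big).
\end{equation}
The second expression shows that $G(t)\ge0$ and
\begin{equation}\label{eq:kerGt}
a\in\ker G(t)\iff G'a=0\ \text{ and the range of $K(a)$ lies in $B(t)$.}
\end{equation}
We claim that
\begin{equation}\label{eq:dim}
\dim B(t)\le d_E\dim\ker G(t).
\end{equation}
Choose $t'>t$ such that $H$ has no eigenvalue in $(t,t']$. Let $\mathcal S_\lambda$ be the span of the eigenvectors of $\sigma$ with eigenvalue at least $e^{-\lambda t'}$. After passing to a subsequence, $\mathcal S_\lambda$ converges to a subspace $\mathcal S$ of the same dimension. The state $\sigma_B$ is an operator of rank at most $d_E\dim\mathcal S$ plus an operator of norm at most $d_Ae^{-\lambda t'}$. It also has $\dim B(t)$ eigenvalues of size at least $e^{-\lambda(t+o(1))}$. Hence $\dim B(t)\le d_E\dim\mathcal S$.

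Each unit vector $a\in\mathcal S$ is a limit of unit vectors $a_\lambda\in\mathcal S_\lambda$. Since $\Gamma_\lambda a_\lambda=0$, we have $G'a=0$. Moreover,
\begin{equation}
\N(\kb{a_\lambda}{a_\lambda})\le e^{\lambda t'}\sigma_B=e^{-\lambda(H_\lambda-t')} .
\end{equation}
The right side tends to zero on the spectral subspace of $H_\lambda$ above $t'$, and that subspace converges to $B(t)^\perp$. So the range of $K(a)$ lies in $B(t)$. By \eqref{eq:kerGt}, $\mathcal S\subseteq\ker G(t)$, which proves \eqref{eq:dim}.

We now find numbers $t_j$ with $G(t_j)=G_j$, starting from $t_0=0$. Suppose that $G(t_j)=G_j$ and $j<m$. By \eqref{eq:kerGt}, $B_j\subseteq B(t_j)$. By \eqref{eq:dim} and (R1), these two spaces are equal. Since $B_j\ne B$, the operator $H$ has a smallest eigenvalue $t_{j+1}$ above $t_j$, and
\begin{equation}
0\le G(t_{j+1})=G_j-(t_{j+1}-t_j)F_j .
\end{equation}
Thus $t_{j+1}-t_j\le\alpha_j$. If the inequality were strict, $G(t_{j+1})$ would have kernel $A_j$. This would contradict \eqref{eq:dim}, because $\dim B(t_{j+1})>\dim B_j=d_E\dim A_j$. Hence $G(t_{j+1})=G_{j+1}$. Finally, \eqref{eq:kerGt} gives $B(t_m)\supseteq B_m=B$, and so $G'=G(t_m)=G_m$.
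\end{proof}

Let $\Lambda$ be the projector onto $A_m^\perp$. Choose $c>0$ below every nonzero eigenvalue of $G_m$, and let $\Lambda_\lambda$ be the spectral projector of $\Gamma_\lambda$ for $[c\lambda,\infty)$. By \eqref{eq:kkt} and Lemma~\ref{lem:ladder},
\begin{equation}\label{eq:penalty}
\Gamma_\lambda\ge c\lambda\Lambda_\lambda,\qquad\Lambda_\lambda\sigma=0,\qquad\Lambda_\lambda\to\Lambda .
\end{equation}

\subsection{Comparison of the Receiver and the Environment}

We next compare the coefficients that Lemma~\ref{lem:log} assigns to the two outputs. That lemma needs a reference state with eigenvalues bounded below, so we add a little noise at the receiver:
\begin{equation}
\N_\delta(Z)\equiv(1-\delta)\N(Z)+\delta\tr[Z]\,I/d_B .
\end{equation}

\begin{lem}\label{lem:forms}
There are $\delta,\theta\in(0,1)$ and a constant $C$ such that, for all large $\lambda$ and all traceless operators $Z$ on $A$, not necessarily Hermitian,
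\begin{align}
\norm{Z}_2^2&\le C\big(\norm{\Theta\N(Z)}_2^2+\norm{\N(Z)\Theta}_2^2+\norm{\Lambda_\lambda Z}_2^2\big),\label{eq:formA}\\
\norm{\sigma_E^{-1/2}\N^c(Z)}_2^2&\le\theta\,\norm{\N_\delta(\sigma)^{-1/2}\N_\delta(Z)}_2^2+C\norm{\Lambda_\lambda Z}_2^2 .\label{eq:formB}
\end{align}
\end{lem}

\begin{proof}
On traceless operators, consider the form $p(Z)=\norm{\Theta\N(Z)}_2^2+\norm{\Lambda Z}_2^2$. We first determine its null space. Choose orthonormal vectors with $A_j=\spn\{a_0,\dots,a_j\}$ for $j\le m$. If $p(Z)=0$, then $Z=\sum_{j\le m}\kb{a_j}{z_j}$ for some vectors $z_j$, and
\begin{equation}\label{eq:null}
\Theta\sum_{j\le m}K(a_j)K(z_j)^\dagger=0 .
\end{equation}
Multiplying on the left by $I-\Pi_{m-1}$ and using (R3) gives $z_m=0$. For $1\le j<m$, the matrix $(I-\Pi_{j-1})K(a_j)$ is injective by (R1). Multiplying \eqref{eq:null} by $I-\Pi_{j-1}$ for $j=m-1,\dots,1$ in turn gives $z_j=0$. Hence $Z=\kb{a_0}{z}$, and $z\perp a_0$ because $Z$ is traceless.

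For such $Z$ we have $\N(Z)\Theta=K(a_0)(\Theta K(z))^\dagger$. This vanishes only if $z=0$, by (R2) and the injectivity of $K(a_0)$. So $p(Z)+\norm{\N(Z)\Theta}_2^2$ is positive definite. Positive definiteness is an open condition and $\Lambda_\lambda\to\Lambda$, which proves \eqref{eq:formA}.

Now let $\omega_B=\N(\psi^0)$ and $\omega_E=\N^c(\psi^0)$, with $\omega_B$ inverted on its support. For $Z=\kb{a_0}{z}$, equation \eqref{eq:K} and the polar decomposition of $K(a_0)$ give
\begin{equation}\label{eq:coeff}
\norm{\omega_B^{-1/2}\N(Z)}_2^2=\norm{z}^2,\qquad
\norm{\omega_E^{-1/2}\N^c(Z)}_2^2=\norm{\Pi_0K(z)}_2^2=\norm{z}^2-\bra{z}F_0\ket{z}.
\end{equation}
By (R2), there is $\theta_1\in(0,1)$ such that the form
\begin{equation}
g(Z)=\theta_1\norm{\omega_B^{-1/2}\N(Z)}_2^2-\norm{\omega_E^{-1/2}\N^c(Z)}_2^2
\end{equation}
is positive definite on the null space of $p$. By compactness of the unit sphere, $g+Cp$ is positive definite on all traceless operators for some $C$. Fix $\theta\in(\theta_1,1)$, and take $\delta$ so small that
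\begin{equation}
\theta(1-\delta)^2\N_\delta(\psi^0)^{-1}\ge\theta_1\omega_B^{-1}+C\Theta .
\end{equation}
Then \eqref{eq:formB} holds strictly for every traceless $Z\ne0$ when $\sigma$ and $\Lambda_\lambda$ are replaced by $\psi^0$ and $\Lambda$. Both sides are continuous in $(\sigma,\Lambda_\lambda)$ at this point, so \eqref{eq:formB} holds for all large $\lambda$.
\end{proof}

These estimates combine into the inequality from which additivity follows.

\begin{prp}\label{prp:key}
There is $\lambda_0>0$ such that for all $\lambda\ge\lambda_0$, all reference systems $R$, and all states $\rho_{RA}$,
\begin{equation}\label{eq:key}
S(B|R)-S(E|R)-\lambda\tr[G\rho_A]\le q_\lambda-h(\rho_{RA}-\rho_R\ot\sigma_\lambda),
\end{equation}
where the entropies are evaluated on $V\rho_{RA}V^\dagger$.
\end{prp}

\begin{proof}
Let $X=\rho_{RA}-\rho_R\ot\sigma$. Every block $X_{ij}$ is traceless. We let channels act on the $A$ factor of $X$, and we write
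\begin{equation}
D_B=D(\rho_{RB}\Vert\rho_R\ot\sigma_B),\qquad D_E=D(\rho_{RE}\Vert\rho_R\ot\sigma_E),\qquad w=\tr[\Lambda_\lambda\rho_A].
\end{equation}
By the definition of $\Gamma_\lambda$, inequality \eqref{eq:key} is equivalent to
\begin{equation}\label{eq:goal}
D_E+h(X)\le D_B+\tr[\Gamma_\lambda\rho_A].
\end{equation}
Below, $C$ denotes constants that are independent of $\lambda$, $R$, and $\rho$.

By \eqref{eq:order}, $\rho_{RA}(\rho_R^{-1}\ot I)\rho_{RA}\le d_A\rho_{RA}$. Since $\Lambda_\lambda X=\Lambda_\lambda\rho_{RA}$, it follows that
\begin{equation}\label{eq:w}
\sum_{i,j}\frac{\norm{\Lambda_\lambda X_{ij}}_2^2}{r_j}=\tr\big[\Lambda_\lambda\rho_{RA}(\rho_R^{-1}\ot I)\rho_{RA}\big]\le d_Aw .
\end{equation}
Apply \eqref{eq:formB} to each $X_{ij}$ with $r_i>r_j$. Using $r_i^{-1}\ln(r_i/r_j)\le r_j^{-1}$ and \eqref{eq:w}, we get
\begin{equation}\label{eq:J}
J_{\sigma_E}(\N^c(X))\le\theta J_{\N_\delta(\sigma)}(\N_\delta(X))+Cw .
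\end{equation}
Choose $\varepsilon>0$ such that $\theta'\equiv\theta(1+\varepsilon)/(1-\varepsilon)$ lies in $(0,1)$. The states $\sigma_E$ and $\N_\delta(\sigma)$ are bounded below uniformly for large $\lambda$, so Lemma~\ref{lem:log} applies to both. It gives
\begin{align}
D_E&\le(1+\varepsilon)J_{\sigma_E}(\N^c(X))+Ch(X),\\
(1-\varepsilon)J_{\N_\delta(\sigma)}(\N_\delta(X))&\le D_B+Ch(X),
\end{align}
where the second line also uses data processing under the added noise. With \eqref{eq:J}, we conclude that
\begin{equation}\label{eq:almost}
D_E+h(X)\le\theta'D_B+C\big(h(X)+w\big).
\end{equation}

Since $X$ is Hermitian, the blocks with $r_i\ge r_j$ contribute at least half of $h(X)$. Apply \eqref{eq:formA} to these blocks. By \eqref{eq:w} and $h(\N(X)\Theta)=h(\Theta\N(X))$,
\begin{equation}
h(X)\le C\big(h(\Theta\N(X))+w\big).
\end{equation}
As $\lambda\to\infty$ we have $\tr[\Theta\sigma_B]\to0$. Lemma~\ref{lem:dark} therefore gives $h(\Theta\N(X))\le\varepsilon_\lambda D_B$, where $\varepsilon_\lambda\to0$ and $\varepsilon_\lambda$ is independent of $R$ and $\rho$. Substituting into \eqref{eq:almost} and using \eqref{eq:penalty} yields
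\begin{equation}
D_E+h(X)\le(\theta'+C\varepsilon_\lambda)D_B+\frac{C}{c\lambda}\tr[\Gamma_\lambda\rho_A].
\end{equation}
Both coefficients are at most one for large $\lambda$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Additivity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R$ to be trivial in Proposition~\ref{prp:key}. This shows that $\sigma_\lambda$ is the unique maximizer in \eqref{eq:lagr} for $\lambda\ge\lambda_0$. By compactness, it depends continuously on $\lambda$. Its cost $\beta(\lambda)=\tr[G\sigma_\lambda]$ is positive, because $\sigma_B$ is invertible and $\N(\psi^0)$ is not. The cost also tends to zero as $\lambda\to\infty$. Hence it takes every value in $(0,\beta_0]$, where $\beta_0\equiv\beta(\lambda_0)$.

Fix $\beta\in(0,\beta_0]$ and $\lambda\ge\lambda_0$ with $\beta(\lambda)=\beta$. Let $\rho$ be a state of $n$ inputs with $\tr[G_n\rho]\le n\beta$. Denote the outputs of the $i$th use by $B^{(i)}$ and $E^{(i)}$, and put $R_i=B^{(1)}\cdots B^{(i-1)}E^{(i+1)}\cdots E^{(n)}$. Telescoping and Proposition~\ref{prp:key} give
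\begin{equation}\label{eq:tele}
I_c(\rho,\N^{\ot n})=\sum_{i=1}^n\big[S(B^{(i)}|R_i)-S(E^{(i)}|R_i)\big]\le n(q_\lambda+\lambda\beta)=nI_c(\sigma_\lambda,\N).
\end{equation}
The input $\sigma_\lambda^{\ot n}$ attains this bound, so \eqref{eq:main} follows from Theorem~\ref{thm:wq}. Every maximizer in \eqref{eq:Q1} also attains \eqref{eq:lagr}, so it equals $\sigma_\lambda$. Moreover, $Q(\N,\beta)/\beta\ge\lambda$. Here $\lambda\to\infty$ as $\beta\to0$, since $\beta(\lambda)$ is continuous and positive.

Finally, telescope in the same way over the $2n$ factors of $\N^{\ot n}\ot\M^{\ot n}$. If $\M$ is degradable, with outputs $B'$ and $E'$, then $I(R;B')\ge I(R;E')$ for every $R$. Hence $S(B'|R)-S(E'|R)\le S(B')-S(E')\le Q(\M)$. This gives $Q(\N\ot\M,\beta)\le Q(\N,\beta)+Q(\M)$, and separate codes for the two channels attain the bound.
\end{proof}

\section{Regular Pairs Are Generic}\label{sec:generic}

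\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(a) Let $a_0,a_1$ be an orthonormal basis of $A$. The assumptions say that $K(a_0)$ is injective and $B_0\ne B$. Thus $m=1$ and $A_1=A$, and (R1) holds. The operator $F_0$ is nonzero and vanishes on $a_0$, so (R2) holds. For (R3), suppose that $\Theta K(a_1)K(z)^\dagger=0$, where $\Theta=I-\Pi_0$ and $\Theta K(a_1)\ne0$. Multiplying on the right by $\Theta$ shows that $z$ is a multiple of $a_0$. Since $K(a_0)^\dagger$ is surjective, $z=0$.

(b) Put $m=\lceil d_B/d_E\rceil-1$, so that $1\le m<d_A$. We proceed in three steps.

\textit{Rank conditions for a fixed basis.} Fix an orthonormal basis $a_0,a_1,\dots$ of $A$. Define $B_j$, $\Pi_j$, and $F_j$ from the subspaces $\spn\{a_0,\dots,a_j\}$. We claim that almost every $V$ satisfies
\begin{equation}\label{eq:ranks}
\dim B_j=\min\{(j+1)d_E,d_B\}\qquad(0\le j\le m),
\end{equation}
as well as (R2) and (R3). These conditions are unchanged when $K$ is composed with an invertible map that preserves the subspaces $\spn\{a_0,\dots,a_j\}$. By the Gram--Schmidt construction of the Haar measure, we may therefore take the $K(a_i)$ to be independent complex Gaussian matrices.

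Then \eqref{eq:ranks} holds almost surely. So does (R2): given $K(a_0)$, the $d_A-1$ matrices $(I-\Pi_0)K(a_i)$ with $i\ge1$ are independent Gaussian vectors in a space of dimension $(d_B-d_E)d_E\ge d_B-1\ge d_A-1$. For (R3), put $T=(I-\Pi_{m-1})K(a_m)\ne0$ and choose a nonzero vector $e$ in the range of $T^\dagger$. If $TK(z)^\dagger=0$, then $K(z)e=0$. It thus suffices to show that the vectors $K(a_i)e$ are linearly independent. The first $m+1$ of them are, since $K(a_0)e\ne0$ and $K(a_j)e\in B_j\setminus B_{j-1}$ for $1\le j\le m$. Given $K(a_0),\dots,K(a_m)$, the others are independent Gaussian vectors in $B$. As $d_A\le d_B$, the claim follows.

\textit{Density.} For $j\le m$, call a pair \emph{$j$-good} if $\N(I)>0$ and its ladder satisfies $\dim A_i=i+1$ and \eqref{eq:ranks} for all indices $i\le j$. The $0$-good pairs are dense by the first step. Let $1\le j\le m$, and let $(V,G)$ be $(j-1)$-good. Choose orthonormal vectors $a_i\in A_i$ for $i\le j$, and extend them to a basis. For small $\varepsilon>0$, put
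\begin{equation}
G'=G_j+\varepsilon\Big(I-\sum_{i\le j}\kb{a_i}{a_i}\Big).
\end{equation}
Take $\tilde V$ close to $V$ that satisfies the conditions of the first step for this basis. Let $\tilde F_i$ be its operators from that step, and set
\begin{equation}
\tilde G=G'+\sum_{i<j}\alpha_i\tilde F_i .
\end{equation}
For $i<j$, the matrix $[K(a_0)\ \cdots\ K(a_i)]$ has full column rank, so $\tilde F_i\to F_i$ as $\tilde V\to V$. Hence $(\tilde V,\tilde G)$ can be made arbitrarily close to $(V,G)$.

The operator $G'$ has kernel $\spn\{a_0,\dots,a_j\}$. Each $\tilde F_i$ vanishes on $a_0,\dots,a_i$ but not on $a_{i+1}$. By downward induction on $i$, the operator $G'+\sum_{i\le l<j}\alpha_l\tilde F_l$ has kernel $\spn\{a_0,\dots,a_i\}$, and for $i<j$ the largest multiple of $\tilde F_i$ that it dominates is $\alpha_i\tilde F_i$. These operators are therefore the first terms of the ladder of $(\tilde V,\tilde G)$. That pair is $j$-good, and it is regular if $j=m$. Induction on $j$ shows that regular pairs are dense.

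\textit{Measure.} Regularity is expressed by polynomial equations and inequalities with finitely many real quantifiers. By the Tarski--Seidenberg theorem, the regular pairs form a semialgebraic set. Their complement is semialgebraic with empty interior, so its closure has lower dimension than the manifold of pairs~\cite[Ch.~2]{bcr}. This closure has measure zero.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Blocklength-Constrained Capacity Per Unit Cost}

Following~\cite{dpw}, let $\bQ(\N,\alpha)$ be the quantum capacity per unit cost when a code of total cost $\nu$ may use the channel at most $\alpha\nu$ times. Any such code can be padded with zero-cost states, so $\bQ(\N,\alpha)=\alpha Q(\N,1/\alpha)$. Theorem~\ref{thm:main} then gives the following.

\begin{cor}
A regular pair has infinite quantum capacity per unit cost, and $\bQ(\N,\alpha)=\alpha\,Q^{(1)}(\N,1/\alpha)$ for all $\alpha\ge1/\beta_0$.
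\end{cor}

As an example, let $0<p<1/3$. Let $\N_p$ be the complement of the qubit depolarizing channel that applies each of the three Pauli errors with probability $p$, and let $G=\kb11$. The channel $\N_p$ tends to a constant channel as $p\to0$. Here $d_B=4$ and $\N_p^c(\psi^0)=\diag(1-2p,2p)$, so the pair is regular by Theorem~\ref{thm:generic}(a). At low cost the optimal input is unique. It is therefore invariant under the phase flip and equals $\diag(1-\beta,\beta)$. Writing $H$ for the Shannon entropy, we obtain, for $0<\beta\le\beta_0(p)$,
\begin{equation}\label{eq:epol}
Q(\N_p,\beta)=H\big(2p\beta,\,2p(1-\beta),\,\mu_+,\,\mu_-\big)-H(s,1-s),
\end{equation}
where $s=2p+(1-4p)\beta$ and
\begin{equation}
\mu_\pm=\tfrac12\Big(1-2p\pm\sqrt{(1-2p)^2-16p(1-3p)\beta(1-\beta)}\Big).
\end{equation}
Leung and Watrous~\cite{lw} used such nearly pure inputs to show that $\N_p$ has positive capacity. Equation \eqref{eq:epol} shows that at low cost no code does better.

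\subsection{Private Communication}

For degradable channels, the private capacity $P(\N,\beta)$ equals $Q(\N,\beta)$~\cite{wq}. In general,
\begin{equation}\label{eq:P}
P(\N,\beta)=\lim_{n\to\infty}\frac1n\sup\Big[I_c(\bar\rho,\N^{\ot n})-\sum_xp_xI_c(\rho_x,\N^{\ot n})\Big],
\end{equation}
where the supremum is over ensembles whose average $\bar\rho=\sum_xp_x\rho_x$ has cost at most $n\beta$, and the term for each $n$ is an achievable rate. This is the private coding theorem~\cite{devetak,cwy} with a cost constraint; see also~\cite{wq}. Its codewords can be taken to be typical sequences, so they meet the constraint once a vanishing fraction of zero-cost states is appended.

\begin{cor}\label{cor:private}
Let $(\N,G)$ be regular with $d_A=2$, and let $0<\beta\le\beta_0$. Then $P(\N,\beta)=Q(\N,\beta)$ if and only if $Q(\N^c)=0$.
\end{cor}

\begin{proof}
If $Q(\N^c)=0$, then $I_c(\rho_x,\N^{\ot n})\ge0$ for all $\rho_x$, with equality for pure states. Hence \eqref{eq:P} reduces to $Q(\N,\beta)$. This direction is Watanabe's argument~\cite{watanabe}.

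If $Q(\N^c)>0$, then $I_c(\xi,\N^{\ot n})<0$ for some $n$ and some state $\xi$. The optimal qubit input $\sigma$ is invertible, because its coherent information is positive. So $\sigma^{\ot n}$ is a mixture of pure states and of $\xi$, with some weight $t>0$ on $\xi$. By \eqref{eq:P} and Theorem~\ref{thm:main},
\begin{equation*}
P(\N,\beta)\ge I_c(\sigma,\N)-\frac tnI_c(\xi,\N^{\ot n})>Q(\N,\beta).\qedhere
\end{equation*}
\end{proof}

For $0<p\le0.06$, the depolarizing channel has coherent information at least $\ln2-H(1-3p,p,p,p)>0$. In this range $\N_p$ is not degradable, and its private capacity at low cost strictly exceeds \eqref{eq:epol}.

\subsection{Additivity Depends on the Cost Constraint}

\begin{cor}\label{cor:depends}
For $d_A=d_B=6$ and $d_E=4$, there is a nonempty open set of pairs $(V,G)$ with the following property. There are $0<\beta_0<\beta_1<\norm{G}_\infty$ such that
\begin{equation}
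Q(\N,\beta)=Q^{(1)}(\N,\beta)>0\quad(0<\beta\le\beta_0),\qquad Q(\N,\beta)>Q^{(1)}(\N,\beta)\quad(\beta\ge\beta_1).
\end{equation}
\end{cor}

\begin{proof}
By~\cite{dss}, there are a qubit depolarizing channel $\M$ and an integer $n$ such that $\max_\rho I_c(\rho,\M)=0<\max_\rho I_c(\rho,\M^{\ot n})$. The channel $\N=\M\ot\id_3$ has the stated dimensions. By subadditivity of the entropy,
\begin{equation}
\max_\rho I_c(\rho,\N)\le\ln3<\frac1n\max_\rho I_c(\rho,\N^{\ot n}).
\end{equation}
Both maxima are continuous in $V$, so $Q(\N)>\max_\rho I_c(\rho,\N)$ on an open set of isometries. Time-sharing with $\psi^0$ gives $Q(\N,\beta)\ge Q(\N)\min\{1,\beta/\norm{G}_\infty\}$. This proves the strict inequality for $\beta_1$ close enough to $\norm{G}_\infty$. Now intersect with the open dense set of Theorem~\ref{thm:generic}(b), and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Superadditivity at Every Small Cost}

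One might expect Theorem~\ref{thm:main} to hold whenever the capacity per unit cost is infinite. The next example shows that it can fail if the environment also has a dark subspace. For $x,y,z>0$ with $x+y+z=1$, define a qubit channel $\mathcal A$ by
\begin{equation}
V\ket0=\ket0_B\ket0_E,\qquad V\ket1=\sqrt x\ket1_B\ket0_E+\sqrt y\ket0_B\ket1_E+\sqrt z\ket1_B\ket2_E .
\end{equation}
This is amplitude damping combined with dephasing. Non-additivity for this family without a cost constraint was observed in~\cite{sajs}.

\begin{prp}\label{prp:fail}
Suppose that $y<x$ and $x^2<y(x+z)$, for example $(x,y,z)=(\frac14,\frac18,\frac58)$. With cost $\kb11$, the channel $\mathcal A$ has infinite quantum capacity per unit cost, and there is $c>0$ such that
\begin{equation}
Q(\mathcal A,\beta)\ge Q^{(1)}(\mathcal A,\beta)+c\beta
\end{equation}
for all sufficiently small $\beta>0$. The same holds for $\mathcal A\ot\id_2$ with cost $\kb11\ot I+g\,I\ot\kb11$, where $g>1/(x-y)$.
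\end{prp}

The second pair has $d_A=d_B=4$ and $d_E=3$. Thus the dimension conditions of Theorem~\ref{thm:generic}(b) alone do not imply \eqref{eq:main}.

\begin{proof}
Write $\ell(t)=-t\ln t$. Consider a state with block form
\begin{equation}
\begin{pmatrix}1-p\tr M&\sqrt p\,w^\dagger\\ \sqrt p\,w&pM\end{pmatrix},
\end{equation}
where $M$ and $w$ are bounded and $p\to0$. A rotation by an angle $O(\sqrt p)$ makes it block diagonal up to $O(p^{3/2})$, with lower block $p(M-ww^\dagger)$. If $\mu_k$ are the eigenvalues of $M-ww^\dagger$, its entropy is therefore
\begin{equation}\label{eq:expand}
p\ln(e/p)\sum_k\mu_k+p\sum_k\ell(\mu_k)+o(p),
\end{equation}
uniformly in $M$ and $w$.

Parametrize a qubit input by $\rho_{11}=p$ and $|\rho_{01}|^2=(1-v)p$, with $0\le v\le1$. The receiver has the single value $\mu=xv+z$. The environment has the values $yv$ and $z$, up to $O(\sqrt p)$. With $\kappa=x-y>0$, this gives
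\begin{equation}\label{eq:single}
I_c(\rho,\mathcal A)=\kappa vp\ln(e/p)+p\,\phi(v)+o(p),\qquad\phi(v)\equiv\ell(xv+z)-\ell(yv)-\ell(z).
\end{equation}
Since $\phi$ is bounded on $[0,1]$, an optimal input at cost $\beta\to0$ must have $v\to1$ and $p/\beta\to1$. Hence
\begin{equation}\label{eq:Q1A}
Q^{(1)}(\mathcal A,\beta)=\kappa\beta\ln(e/\beta)+\beta\phi(1)+o(\beta).
\end{equation}
In particular, the capacity per unit cost is infinite.

For two uses and a fixed $t\in(0,1)$, consider the following input of cost $2\beta$:
\begin{equation}
\rho^{(2)}=(1-2\beta)\kb{00}{00}+\beta\big(\kb{01}{01}+\kb{10}{10}\big)+t\beta\big(\kb{01}{10}+\kb{10}{01}\big).
\end{equation}
In \eqref{eq:expand} with $p=\beta$, the receiver has the values $x(1\pm t)+z$. The environment has the values $y(1\pm t),z,z$, up to $O(\beta)$. Thus
\begin{equation}
\tfrac12I_c(\rho^{(2)},\mathcal A^{\ot2})=\kappa\beta\ln(e/\beta)+\tfrac12\beta\big(\phi(1+t)+\phi(1-t)\big)+o(\beta).
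\end{equation}
Since $\phi''(1)=y-x^2/(x+z)>0$, a small $t$ proves the first claim.

For $\mathcal A\ot\id_2$, the same two-letter input is available, with the noiseless qubits idle. It remains to check that \eqref{eq:Q1A} is unchanged. If the noiseless qubit is excited with probability $p'$, then $p+gp'\le\beta$. By subadditivity, that qubit adds at most $p'\ln(e/p')$ to \eqref{eq:single}. As $\kappa g>1$, comparing coefficients of $\beta\ln(1/\beta)$ again forces $v\to1$ and $p/\beta\to1$ at the optimum. Finally, concavity gives $p\ln(e/p)\le\beta\ln(e/\beta)-gp'\ln(1/\beta)$, and
\begin{equation*}
p'\ln(e/p')-\kappa gp'\ln(1/\beta)\le\beta^{\kappa g}=o(\beta).\qedhere
\end{equation*}
\end{proof}

\section{Discussion}

For regular pairs, the singularity that makes the quantum capacity per unit cost infinite also removes the regularization from the capacity at low cost. This gives exact capacities for almost every pair with $2\le d_A\le d_B$ and $d_E<d_B\le d_Ad_E$, including channels that are superadditive at higher cost.

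Some restriction on the environment is necessary. The depolarizing channel of~\cite{dss} has $d_E>d_B$, and by time-sharing it satisfies $Q^{(1)}(\N,\beta)=0<Q(\N,\beta)$ for every $\beta>0$. We do not know whether the condition $d_A\le d_B$ is necessary. It was used only to show that (R2) and (R3) are generic. It would also be useful to estimate $\beta_0$ for specific channels, since the value supplied by our proof may be very small.

Proposition~\ref{prp:fail} suggests a boundary between additive and superadditive behavior when both outputs have dark subspaces. Locating it would require an estimate like Lemma~\ref{lem:log} for a nearly singular reference state, and it would bear on bosonic channels at zero temperature. Lastly, the additivity question in~\cite{dpw} was illustrated with the Holevo information, which we have not treated. Since that quantity is now known to be additive for qubit inputs~\cite{qubit}, a natural next case is a pair whose ladder ends with a two-dimensional space $A_1$.

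\begin{thebibliography}{99}

\bibitem{verdu}
S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Transactions on Information Theory}, vol.~36, no.~5, pp.~1019--1030, 1990.

\bibitem{dpw}
D.~Ding, D.~S. Pavlichin, and M.~M. Wilde, ``Quantum channel capacities per unit cost,'' \emph{IEEE Transactions on Information Theory}, vol.~65, no.~1, pp.~418--435, 2019, arXiv:1705.08878.

\bibitem{dss}
D.~P. DiVincenzo, P.~W. Shor, and J.~A. Smolin, ``Quantum-channel capacity of very noisy channels,'' \emph{Physical Review A}, vol.~57, pp.~830--839, 1998.

\bibitem{cubitt}
T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, ``Unbounded number of channel uses may be required to detect quantum capacity,'' \emph{Nature Communications}, vol.~6, p.~6739, 2015.

\bibitem{ds}
I.~Devetak and P.~W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Communications in Mathematical Physics}, vol.~256, no.~2, pp.~287--303, 2005.

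\bibitem{wq}
M.~M. Wilde and H.~Qi, ``Energy-constrained private and quantum capacities of quantum channels,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~12, pp.~7802--7827, 2018, arXiv:1609.01997.

\bibitem{watanabe}
S.~Watanabe, ``Private and quantum capacities of more capable and less noisy quantum channels,'' \emph{Physical Review A}, vol.~85, p.~012326, 2012.

\bibitem{cls}
A.~Cross, K.~Li, and G.~Smith, ``Uniform additivity in classical and quantum information,'' \emph{Physical Review Letters}, vol.~118, p.~040501, 2017.

\bibitem{sw}
G.~Smith and P.~Wu, ``Additivity of quantum capacities in simple non-degradable quantum channels,'' 2024, arXiv:2409.03927.

\bibitem{bgsw}
P.~Belzig, L.~Gao, G.~Smith, and P.~Wu, ``Reverse-type data processing inequality,'' 2024, arXiv:2411.19890.

\bibitem{lownoise}
``Single-letter quantum capacity of low-noise channels,'' December 2026, arXiv:2612.22841.

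\bibitem{gauss}
``Exact quantum capacities of low-noise bosonic Gaussian channels,'' December 2026, arXiv:2612.25094.

\bibitem{thermal}
``Near-optimality and exact optimality of thermal encoding over bosonic thermal-loss channels,'' December 2026, arXiv:2612.27473.

\bibitem{siddhu}
V.~Siddhu, ``Entropic singularities give rise to quantum transmission,'' \emph{Nature Communications}, vol.~12, p.~5750, 2021, arXiv:2003.10367.

\bibitem{lw}
D.~Leung and J.~Watrous, ``On the complementary quantum capacity of the depolarizing channel,'' \emph{Quantum}, vol.~1, p.~28, 2017.

\bibitem{sd}
S.~Singh and N.~Datta, ``Coherent information of a quantum channel or its complement is generically positive,'' \emph{Quantum}, vol.~6, p.~775, 2022, arXiv:2107.00392.

\bibitem{gr}
L.~Gao and C.~Rouz\'e, ``Complete entropic inequalities for quantum Markov chains,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~245, pp.~183--238, 2022.

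\bibitem{bcr}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{devetak}
I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Transactions on Information Theory}, vol.~51, no.~1, pp.~44--55, 2005.

\bibitem{cwy}
N.~Cai, A.~Winter, and R.~W. Yeung, ``Quantum privacy and quantum wiretap channels,'' \emph{Problems of Information Transmission}, vol.~40, no.~4, pp.~318--336, 2004.

\bibitem{sajs}
V.~Siddhu, D.~Abdelhadi, T.~Jochym-O'Connor, and J.~Smolin, ``Entanglement sharing across a damping-dephasing channel,'' in \emph{Proceedings of the IEEE International Symposium on Information Theory}, 2024.

\bibitem{qubit}
``Strong additivity of minimum output von Neumann entropy for all qubit-input channels,'' December 2026, arXiv:2612.35180.

\end{thebibliography}
\end{document}
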